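# Communication-Optimal Convolutional Neural Nets on Hyperbolic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a rectangular grid, a convolutional layer can reuse data more than matrix multiplication can, by a factor of up to the square root of the filter size. We ask whether this advantage comes from weight sharing or from the geometry of the grid. To answer, we run the same loop nest over other groups and minimize data movement over all orders of its operations.

Our main result concerns a non-elementary hyperbolic group, a filter supported on a ball of radius $r$, a cache of size $M$, and a finite domain that has no wrap-around of length at most $5r\log_2(2M)$. We determine the communication cost up to a constant factor, for all batch sizes and channel counts. The advantage over matrix multiplication disappears completely, however large the filter is. The proof rests on a form of Haagerup's inequality for sets, with a constant independent of the radius.

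We also show that an infinite, finitely generated, residually finite group attains the grid's cost for every filter if and only if it is amenable. Here the cache and loop bounds are taken large, and the domain is taken to have no short wrap-around.

## 1 Introduction

The speed of a convolutional neural net (CNN) depends heavily on how many words it moves between main memory and cache. Demmel and Dinh [DD18] determined this cost for a convolutional layer on a rectangular grid. Suppose the layer has unit strides, performs $F$ multiplications, and has a filter with $|S|$ taps. For small filters and large arrays, it needs to move only about $F/(|S|M)^{1/2}$ words, where $M$ is the cache size. A classical matrix multiplication with the same operation count needs about $F/M^{1/2}$.

Convolutional layers also make sense when the translations of the grid are replaced by another group $\Gamma$ [CW16, KT18]. The group acts on a set $P$ of $N$ pixels, the taps form a finite set $S\subset\Gamma$, and the computation is

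$$
\begin{aligned}
&\text{for } \{b,c,k\}=0:\{B,C,K\}-1,\quad \text{for } x\in P,\quad \text{for } s\in S\\
&\qquad Out(k,x,b)\mathrel{+}= Image(xs,c,b)\times Filter(k,s,c).
\end{aligned}\tag{1}
$$

The array sizes, the operation count $F=BCKN|S|$, and the number of times each entry is used do not depend on $\Gamma$. We ask whether the extra reuse is equally independent of $\Gamma$.

Our first contribution is a tight answer for negatively curved groups, such as free groups and the symmetry groups of regular tilings of the hyperbolic plane. Let $\Gamma$ be non-elementary hyperbolic and let $S$ be the ball of radius $r$. Assume that no nontrivial element of length at most $5r\log_2(2M)$ fixes a pixel. Then the best order of (1) moves

$$
\Theta\Big(\max\big(BKN,\ BCN,\ CK|S|,\ BN(CK|S|)^{1/2},\ BCKN|S|/M^{1/2}\big)\Big)\tag{2}
$$

words, with constants depending only on $\Gamma$ and its generators (Theorems 1 and 3). The fifth term is the cost of matrix multiplication, so no part of the factor $|S|^{1/2}$ survives. The fourth term has no counterpart on the grid, and it remains even when $Filter$ fits in cache.

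Our second contribution is the inequality behind (2). Let $X,Y$ be finite subsets of a hyperbolic group, and let $T$ be any subset of a sphere. We show that

$$
|\{(x,s)\in X\times T: xs\in Y\}|=O\big((|X||T||Y|)^{1/2}\big),
$$

uniformly in the radius $r$ of the sphere (Theorem 2).

Haagerup's inequality [Haa79], extended to hyperbolic groups in [dlH88, Jol90], gives this estimate with an extra factor $r+1$. That inequality bounds an operator norm, and for operator norms a factor of order $r$ is necessary. When $\Gamma$ is free and $T$ is the whole sphere, the estimate without the factor is known [NT10]. That case does not suffice here, because an algorithm may keep any subset of the taps in cache. We know of no earlier proof for arbitrary $T$, even in free groups.

Finally, we show that the property of the grid responsible for the extra reuse is amenability (Theorem 4, for infinite, finitely generated, residually finite groups and sufficiently large parameters).

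Earlier extensions of [DD18] sharpen its constants and treat parallel machines [CDD+22], or handle projective loop nests with arbitrary bounds [DD20]. Like the general theory of [CDK+13], they use Hölder–Brascamp–Lieb inequalities for linear maps on $\mathbb Z^d$. The subscript $xs$ in (1) is not of this form.

Section 2 sets out the model, and Section 3 recalls the results we compare against. Section 4 proves the lower bounds, and Section 5 gives the matching algorithms. Section 6 treats pooling.

## 2 CNN Model

Let $\Gamma$ be a group with identity $e$ and a fixed finite symmetric generating set. Write $|g|$ for word length and $d(g,h)=|g^{-1}h|$ for the word metric, which is invariant under left multiplication. Let $\mathrm{Ball}(r)$ and $\mathrm{Sph}(r)$ be the sets of elements with $|g|\le r$ and $|g|=r$.

The pixels form a finite set $P$ of size $N\ge1$ on which $\Gamma$ acts from the right. We call $P$ **$\ell$-free** if $xg\ne x$ whenever $x\in P$ and $0<|g|\le\ell$.

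- For $\Gamma=\mathbb Z^2$ and $P$ a torus, (1) is the unit-stride layer of [DD18] with periodic boundaries.
- For a free group, an $\ell$-free $P$ is a regular graph of girth greater than $\ell$, with edges labeled by the generators.
- Every residually finite group has $\ell$-free quotients for all $\ell$. This includes free groups, surface groups, and all finitely generated linear groups.

We use the memory model of [DD18]. The inputs start in main memory, the output must end there, and a cache of $M\ge3$ words is initially empty. An iteration of (1) requires its $Image$ entry, its $Filter$ entry, and a partial sum of its $Out$ entry to be in cache. We write $W_{CNN}$ for the least number of loads and stores over all execution orders. Algorithms that change the arithmetic, such as transform-based or Strassen-like ones, are outside this model.

The Gromov product of two elements is $(g|h)=\frac12(|g|+|h|-d(g,h))$. It is a multiple of $\frac12$ lying between $0$ and $\min(|g|,|h|)$. The group is **hyperbolic** if there is an integer $\delta\ge1$ such that

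$$
(g|h)\ge\min\big((g|f),(f|h)\big)-\delta\qquad\text{for all } f,g,h.\tag{3}
$$

After enlarging $\delta$, any two geodesics from $e$ to $g$ and to $h$ stay within $\delta$ of each other up to time $(g|h)$. See [BH99, Chapter III.H].

A hyperbolic group is **non-elementary** if it has no cyclic subgroup of finite index. For such a group, Coornaert [Coo93] proved that $|\mathrm{Ball}(r)|=\Theta(v^r)$ for some $v>1$. Hence, for a large enough constant $j$, the spheres of radii $r,\dots,r+j$ together have $\Omega(v^r)$ elements. Each sphere is at most a constant times as large as the preceding one, so

$$
|\mathrm{Sph}(r)|=\Theta(|\mathrm{Ball}(r)|)=\Theta(v^r).\tag{4}
$$

## 3 Review of Matrix Multiplication and the Grid

A classical matrix multiplication with loop bounds $n_1,n_2,n_3$ can be tiled with sides $\min(n_i,\lfloor(M/3)^{1/2}\rfloor)$. Loading and storing the operands of each tile separately costs

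$$
O\big(n_1n_2+n_1n_3+n_2n_3+n_1n_2n_3/M^{1/2}\big),\tag{5}
$$

which is optimal [HK81].

For a rectangular filter on a grid with unit strides, the result of [DD18] reads, in our notation,

$$
\Theta\Big(\max\big(BKN,\ BCN,\ CK|S|,\ F/M,\ F/(|S|M)^{1/2}\big)\Big).\tag{6}
$$

The last term is attained by blocks of pixels that grow very little when the filter is added to them. Such a block reuses each pixel across all the taps. Non-elementary hyperbolic groups have no such blocks. This observation alone does not give a tight bound, since a tile might use a few well-chosen taps together with an irregular set of pixels. Most of our work goes into ruling this out.

## 4 Communication Lower Bounds

### 4.1 Lower bounds for hyperbolic CNNs

**Theorem 1.** *Let $\Gamma$ be a non-elementary hyperbolic group, let $S=\mathrm{Ball}(r)$ with $r\ge1$, and let $P$ be $5r\log_2(2M)$-free. Then, for all $B,C,K\ge1$,*

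$$
W_{CNN}=\Omega\Big(\max\big(BKN,\ BCN,\ CK|S|,\ BN(CK|S|)^{1/2},\ BCKN|S|/M^{1/2}\big)\Big).
$$

*If $P$ is only $(2j+1)r$-free, for an integer $j\ge1$, the same bound holds with the last two terms divided by $(2M)^{2/j}$. The implied constant depends only on $\Gamma$ and its generators.*

The first three terms are the sizes of the arrays. For the other two, let $T\subset\Gamma$ be finite, and let $X,Y$ be finite sets, both in $\Gamma$ or both in $P$. Define

$$
E(X,T,Y)=|\{(x,s)\in X\times T: xs\in Y\}|.
$$

**Theorem 2.** *For every hyperbolic group $\Gamma$ with a fixed finite generating set, there is a constant $\kappa_\Gamma$ such that*

$$
E(X,T,Y)\le\kappa_\Gamma\,(|X||T||Y|)^{1/2}
$$

*for all $r$, all $T\subseteq\mathrm{Sph}(r)$, and all finite $X,Y\subset\Gamma$.*

We deduce Theorem 1 from Theorem 2 first, and then prove Theorem 2 in Section 4.3.

### 4.2 Proof of Theorem 1

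The two lemmas of this subsection hold for every finitely generated group. The first uses the division into rounds of [HK81, DD18].

**Lemma 4.1.** *Let $S_0\subseteq S$ be nonempty. Suppose $E(X,T,Y)\le\kappa(|X||T||Y|)^{1/2}$ for all $T\subseteq S_0$ and all $X,Y\subseteq P$ of size at most $2M$. Then, with an absolute constant,*

$$
W_{CNN}=\Omega\left(\frac{BCKN|S_0|}{\kappa\,\min(M,CK|S_0|)^{1/2}}\right).
$$

*Proof.* Divide an execution into rounds of $M$ loads and stores, with the last round possibly shorter. An input entry used in a round is either in cache at its start or loaded during it. An output entry updated in a round has a partial sum that is either stored during it or in cache at its end. So a round involves at most $2M$ entries of each array.

Let $V$ be the set of iterations in one round that have $s\in S_0$. For fixed $b,c,k$, let $X_{bk}$, $Y_{bc}$ and $T_{kc}$ be the sets of pixels and taps at which $V$ accesses $Out(k,\cdot,b)$, $Image(\cdot,c,b)$ and $Filter(k,\cdot,c)$. The hypothesis and two applications of Cauchy–Schwarz give

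$$
|V|\le\kappa\sum_{b,c,k}\big(|X_{bk}||T_{kc}||Y_{bc}|\big)^{1/2}
\le\kappa\Big(\sum_{b,k}|X_{bk}|\Big)^{1/2}\Big(\sum_{k,c}|T_{kc}|\Big)^{1/2}\Big(\sum_{b,c}|Y_{bc}|\Big)^{1/2}.\tag{7}
$$

Thus $|V|\le 2\kappa M\min(2M,CK|S_0|)^{1/2}$.

If the execution moves $W\ge M$ words, it has at most $2W/M$ rounds, and the lemma follows. If $W<M$, there is a single round, which involves at most $W$ entries of each array. Then (7) gives $BCKN|S_0|\le\kappa W\min(M,CK|S_0|)^{1/2}$. $\square$

The second lemma transfers an inequality from $\Gamma$ to $P$, using the ball-growing method of [Awe85].

**Lemma 4.2.** *Let $T\subseteq\mathrm{Ball}(r)$, and suppose $E(X,T,Y)\le\kappa(|X||T||Y|)^{1/2}$ for all finite $X,Y\subset\Gamma$. Let $P$ be $(2j+1)r$-free, with $j\ge1$ an integer. Then the same inequality holds for all $X,Y\subseteq P$ of size at most $2M$, with $\kappa$ replaced by $\theta\kappa$, where $\theta=(2M)^{2/j}$.*

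*Proof.* Form a bipartite graph on disjoint copies of $X$ and $Y$, with an edge from $x$ to $xs$ for each pair counted by $E(X,T,Y)$. Freeness excludes multiple edges, so there are at most $(2M)^2$ edges.

While edges remain, choose a vertex $x_0$ that has one. Let $e_i$ count the remaining edges with both ends within $i$ steps of $x_0$. Since $e_1\ge1$ and $e_{j+1}\le(2M)^2$, some $i\le j$ satisfies $e_{i+1}\le\theta e_i$. Remove the cluster of vertices within $i$ steps of $x_0$. This deletes at most $\theta e_i$ edges.

Write each vertex of the cluster as $x_0g$ with $|g|\le jr$. If an edge labeled $s$ joins $x_0g$ to $x_0h$, then $gsh^{-1}$ fixes $x_0$ and has length at most $(2j+1)r$. Hence $gs=h$. The cluster therefore lifts to $\Gamma$, and $e_i\le\kappa(|X'||T||Y'|)^{1/2}$, where $X',Y'$ are its two sides. The clusters are disjoint, so summing over them and applying Cauchy–Schwarz proves the lemma. $\square$

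To prove Theorem 1, take $S_0=\mathrm{Sph}(r)$, which by (4) contains a constant fraction of $S$. Theorem 2 and Lemma 4.2 allow $\kappa=(2M)^{2/j}\kappa_\Gamma$ in Lemma 4.1. This gives the last two terms, divided by $(2M)^{2/j}$. For the first assertion, take $j=\lceil\log_2(2M)\rceil$. Then $(2M)^{2/j}\le4$ and $2j+1\le5\log_2(2M)$. $\square$

### 4.3 Proof of Theorem 2

The idea is to count each solution of $xs=y$ either at $x$ or at $y$. We first construct a small set of landmarks from a random sample of $T$. We then show that, apart from a few exceptional solutions, each pair consisting of an endpoint and a landmark needs to account for only $O(1)$ solutions.

**Geometric notation.** In this subsection, $O(1)$ depends only on $\Gamma$ and its generators, and $g\approx h$ means $d(g,h)=O(1)$. Left multiplication preserves $\approx$, and only $O(1)$ elements are $\approx$ a given one. We will chain only a bounded number of these relations.

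Fix a geodesic from $e$ to each $g$. For real $i\ge0$, let $g[i]$ be its vertex at distance $\min(\lfloor i\rfloor,|g|)$ from $e$. Hyperbolicity gives:

**(G1)** $g[i]\approx g'[i]$ for $i\le(g|g')+O(1)$. In particular, if $h\le|g|$ and $g[h]\approx m$, then $|m|=h+O(1)$ and $g[i]\approx m[i]$ for all $i\le h$.

Now let $y=xs$ with $|s|=r$, and put

$$
p=(x^{-1}|s),\qquad q=(y^{-1}|s^{-1}).
$$

From the definitions, $p+q=r$ and $|x|-p=|y|-q=(x|y)$. The paths $\bar x(i)=x\cdot x^{-1}[i]$ and $\bar y(i)=y\cdot y^{-1}[i]$ are geodesics from $x$ and from $y$ to $e$. They merge at times $p$ and $q$ respectively:

**(G2)** $\bar x(p+i)\approx\bar y(q+i)$ for $0\le i\le(x|y)$.

**(G3)** $d(\bar x(p-i),\bar y(q-i))\ge2i$ for $0\le i\le\min(p,q)$.

Here (G2) is hyperbolicity, and (G3) is the triangle inequality applied to $d(x,y)=p+q$. Finally, if $y^{-1}[q]\approx u$, then $yu\approx\bar y(q)\approx\bar x(r-q)$. This gives:

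**(G4)** For given $x,r,q$ and $u$, only $O(1)$ elements $y$ at distance $r$ from $x$ have this value of $q$ and satisfy $y^{-1}[q]\approx u$.

The first lemma constructs the landmarks. It uses the farthest-first ordering of [Gon85], in the way that nets are used to count well-separated pairs [HM06].

**Lemma 4.3.** *Let $T\subseteq\mathrm{Sph}(r)$ and $\alpha\ge1$. Let $\mathcal T$ contain each element of $T$ independently with probability $1/\alpha$. There is a set $\mathcal M\subset\Gamma$ with $|\mathcal M|\le|\mathcal T|$ such that, for each $w\in\Gamma$, the elements of $T$ can be classified as exceptional, pinned or regular, with the following properties.*

1. *The expected number of exceptional elements is at most $2\alpha$.*
2. *Unless all elements are exceptional, there is $t(w)\in\mathcal T$ with $(w|s)\le(w|t(w))$ for every non-exceptional $s$. Every pinned $s$ also satisfies $(w|s)\ge(w|t(w))-4\delta$.*
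3. *If there is a regular element, there are $m(w)\in\mathcal M$ and a multiple $h(w)\le|w|$ of $\frac12$ such that $w[h(w)]\approx m(w)$, and $(w|s)\le h(w)$ for every regular $s$.*

*Proof.* Order $\mathcal T$ as $t_1,t_2,\dots$ as follows. Choose $t_1$ arbitrarily and put $\lambda_1=0$. For $i>1$, choose $t_i$ among the remaining elements to minimize $\lambda_i=\max_{j<i}(t_i|t_j)$. The $\lambda_i$ are nondecreasing. Let $\mathcal M=\{t_i[\lambda_i]\}$.

We claim that if $t,\hat t\in\mathcal T$ and $h_0=(t|\hat t)\le r-3\delta$, then $t[h_0]$ is $\approx$ an element of $\mathcal M$.

Put $\tau=h_0+3\delta$ and $\mathcal N=\{t_i:\lambda_i<\tau\}$. Every element of $\mathcal T$ has product at least $\tau$ with some member of $\mathcal N$. For elements outside $\mathcal N$, this follows from the choice of the order. For elements of $\mathcal N$, it follows from $(t_i|t_i)=r\ge\tau$.

Choose $u,\hat u\in\mathcal N$ with $(t|u)\ge\tau$ and $(\hat t|\hat u)\ge\tau$. Applying (3) twice in each direction gives

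$$
h_0-2\delta\le(u|\hat u)\le h_0+2\delta<r,
$$

so $u\ne\hat u$. Let $t_i$ be the later of the two in the order. Then $h_0-2\delta\le\lambda_i<\tau$, and (3) gives $(t_i|t)\ge h_0-\delta$. By (G1), $t_i[\lambda_i]\approx t[h_0]$. This proves the claim.

Given $w$, list $T$ by decreasing $(w|s)$, breaking ties without reference to the sample. Let $t=t(w)$ be the first sampled element, and put $a=(w|t)$. The elements before $t$ are exceptional; if nothing is sampled, all elements are. Their expected number is at most $\alpha$. The other elements with $(w|s)\ge a-4\delta$ are pinned.

Among the elements with $(w|s)<a-4\delta$, let $\hat t$ be the first sampled one. Those before $\hat t$ are exceptional, or all of them if there is no $\hat t$. Conditional on $t$, their expected number is again at most $\alpha$. The rest are regular, and we put $h(w)=h=(w|\hat t)$.

Since $h<a-4\delta$, inequality (3) gives $|(t|\hat t)-h|\le\delta$. In particular $(t|\hat t)\le a-3\delta\le r-3\delta$. The claim and (G1) now provide $m(w)\in\mathcal M$ with $m(w)\approx t[h]\approx w[h]$. $\square$

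The second lemma is the main step. In a free group, it says that a word cannot have many heavily overlapping partial matches in another word, with the mismatches in the prescribed places. The use of the pigeonhole principle to find commuting elements goes back to Paulin [Pau91].

**Lemma 4.4.** *Fix $x,m\in\Gamma$ and numbers $r,h,\Lambda\ge0$. Only $O(1)$ elements $y$ satisfy*

$$
d(x,y)=r,\qquad h\le|y|,\qquad y^{-1}[h]\approx m,\qquad \Lambda/2\le h-q\le\Lambda,
$$

*where $q=(y^{-1}|y^{-1}x)$. The bound depends only on $\Gamma$, its generators, and the constant in $\approx$.*

*Proof.* By (G1), each such $y$ satisfies $y\,m[i]\approx\bar y(i)$ for $i\le h$. Let $L$ be a positive integer. Then (G2) and (G3) give

$$
y\,m[i]\approx\bar x(i+r-2q)\qquad\text{for } q\le i\le h,\tag{8}
$$

$$
d\big(y\,m[q-L],\ \bar x(r-q-L)\big)\ge2L-O(1)\qquad\text{if } L\le q\le r-L.\tag{9}
$$

By (G4) with $u=m[q]$, each value of $q$ comes from $O(1)$ elements $y$. It therefore suffices to bound the number of values of $q$. We will choose two constants $n$ and $L$. None of the error terms below depends on either of them.

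Suppose $q$ takes more than $4(n+1)L$ values. Discard the values outside $[L,r-L]$, of which there are at most $4L$. More than $2nL$ of the remaining values lie in one half of the interval $[h-\Lambda,h-\Lambda/2]$. So we can select $y_1,\dots,y_n$ whose values $q_1>\dots>q_n$ lie in $[L,r-L]$ and satisfy

$$
q_k-q_{k+1}\ge L,\qquad 2(q_1-q_n)\le\Lambda/2\le h-q_1.\tag{10}
$$

For $k<l$, put $f_{kl}=y_l^{-1}y_k$ and $D_{kl}=2(q_k-q_l)$. Comparing (8) for $y_k$ and for $y_l$ shows that $f_{kl}$ slides the geodesic $m[\cdot]$ along itself:

$$
f_{kl}\,m[i+D_{kl}]\approx m[i]\qquad\text{whenever } i\ge q_l \text{ and } i+D_{kl}\le h.\tag{11}
$$

Write $f=f_{12}$, $D=D_{12}$ and $i_0=q_2-L$. By (10), $q_1\le i_0+D\le h$. Apply (8) to $y_1$ at $i_0+D$, and (9) to $y_2$. This shows that the sliding by $f$ fails at $i_0$:

$$
d\big(f\,m[i_0+D],\ m[i_0]\big)\ge2L-O(1).\tag{12}
$$

For each $k\ge3$, three uses of (11), all permitted by (10), give

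$$
f_{2k}\,m[h]\approx m[h-D_{2k}],\qquad
f\,m[h-D_{2k}]\approx m[h-D_{1k}],\qquad
f_{2k}\,m[h-D]\approx m[h-D_{1k}].
$$

Consequently $f_{2k}^{-1}ff_{2k}\,m[h]\approx m[h-D]$, so the elements $f_{2k}^{-1}ff_{2k}$ take only $O(1)$ values. Choose $n$ so that $n-2$ exceeds this number. Two of these elements then coincide, say for $3\le k<l$. It follows that

$$
g=f_{2l}f_{2k}^{-1}=f_{kl}
$$

commutes with $f$.

Put $D'=D_{kl}$ and $i_1=i_0+D+D'$. By (10), we have $i_1\le h$, $i_0+D'\ge q_2$ and $i_0\ge q_l$. So (11) gives

$$
g\,m[i_1]\approx m[i_0+D],\qquad f\,m[i_1]\approx m[i_0+D'],\qquad g\,m[i_0+D']\approx m[i_0].
$$

Therefore

$$
f\,m[i_0+D]\approx fg\,m[i_1]=gf\,m[i_1]\approx m[i_0].
$$

For a sufficiently large constant $L$, this contradicts (12). $\square$

*Proof of Theorem 2.* Assume that the three sets are nonempty, and put

$$
\alpha=(|T||Y|/|X|)^{1/2},\qquad\beta=(|T||X|/|Y|)^{1/2}.
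$$

Then $\alpha\beta=|T|$ and $\alpha|X|=\beta|Y|=(|X||T||Y|)^{1/2}$. If $\alpha<1$, then $E(X,T,Y)\le|T||Y|=\alpha^2|X|\le\alpha|X|$, and we are done. The case $\beta<1$ is symmetric.

Otherwise, apply Lemma 4.3 to $T$ with parameter $\alpha$, obtaining $\mathcal T$ and $\mathcal M$. Apply it also to $T^{-1}$ with parameter $\beta$, marking the resulting objects with primes. The expected sizes of $\mathcal T$ and $\mathcal T'$ are $\beta$ and $\alpha$.

A solution of $xs=y$ now has two types. Its type at $x$ is the type of $s$ for $w=x^{-1}$. Its type at $y$ is the type of $s^{-1}$ for $w=y^{-1}$. Replacing $(x,s,y)$ by $(y,s^{-1},x)$ exchanges the two ends, and exchanges $p$ with $q$. We count the solutions in three cases.

*Case 1: exceptional at either end.* The expected number of these solutions is at most $2\alpha|X|+2\beta|Y|$.

*Case 2: pinned at one end and not exceptional at the other.* Suppose the solution is pinned at $x$. For a given $x$, the number $p$ takes at most $8\delta+1$ values, and hence so does $q$. By property 2 and (G1), $y^{-1}[q]\approx t'[q]$ for some $t'\in\mathcal T'$. By (G4), each $x$ has $O(|\mathcal T'|)$ such solutions. Symmetrically, each $y$ has $O(|\mathcal T|)$ solutions in this case that are pinned at $y$.

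*Case 3: regular at both ends.* The numbers $h(x^{-1})-p$ and $h'(y^{-1})-q$ are nonnegative, and their sum is

$$
\Lambda=h(x^{-1})+h'(y^{-1})-r.
$$

Suppose the second is at least as large as the first, so that it lies in $[\Lambda/2,\Lambda]$. Fix $x$ and the landmark $m'(y^{-1})\in\mathcal M'$. By (G1), only $O(1)$ values of $h'(y^{-1})$ are possible, and each determines $\Lambda$. Lemma 4.4 then leaves $O(1)$ choices of $y$. So each $x$ has $O(|\mathcal T'|)$ such solutions. When the first number is larger, the symmetric argument gives $O(|\mathcal T|)$ solutions for each $y$.

Cases 2 and 3 contribute $O(|X||\mathcal T'|+|Y||\mathcal T|)$ solutions in total. Taking expectations, we obtain

$$
E(X,T,Y)=O(\alpha|X|+\beta|Y|)=O\big((|X||T||Y|)^{1/2}\big).\qquad\square
$$

## 5 Communication Optimal Algorithms

### 5.1 Hyperbolic groups

**Theorem 3.** *Let $\Gamma$ be a non-elementary hyperbolic group and let $S=\mathrm{Ball}(r)$. For every $P$, every $M\ge3$ and all $B,C,K\ge1$, some order of (1) moves at most a constant times the maximum in (2). The constant depends only on $\Gamma$ and its generators.*

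*Proof.* Choose an integer $0\le p\le r$. For each $s\in S$, fix a factorization $s=s's''$ with $s'\in\mathrm{Ball}(p)$ and $s''\in\mathrm{Ball}(r-p)$. Substituting $z=xs'$, the update becomes

$$
Out(k,zs'^{-1},b)\mathrel{+}=Image(zs'',c,b)\times Filter(k,s's'',c).
$$

Group the indices as $(b,z)$, $(k,s')$ and $(c,s'')$. Each array entry is determined by two of these three groups. So the iterations of (1) form a subset of those of a matrix multiplication with loop bounds

$$
n_1=BN,\qquad n_2=K|\mathrm{Ball}(p)|,\qquad n_3=C|\mathrm{Ball}(r-p)|.
$$

Use the tiling of Section 3, skipping the pairs $(s',s'')$ that were not chosen as factorizations. Each tile loads the entries it needs and writes back its partial sums. The cost is bounded by (5), even though several matrix entries may be the same array entry.

By (4), $n_2n_3=\Theta(CK|S|)$ for every $p$. It remains to choose $p$.

- If $K\ge Cv^r$, take $p=0$. Then $n_2+n_3=O(K)$.
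- If $C\ge Kv^r$, take $p=r$. Then $n_2+n_3=O(C)$.
- Otherwise, choose $p$ so that $Kv^p$ and $Cv^{r-p}$ are within a factor $v$ of each other. Then $n_2+n_3=O((CK|S|)^{1/2})$.

Substituting into (5) gives the five terms of (2). $\square$

The choice $p=0$ is the usual im2col reduction to matrix multiplication, and $p=r$ resembles the kn2row reduction of [VAG17]. When the channel counts are equal and the filter fits in cache, the algorithm splits each tap in the middle.

### 5.2 Amenable groups

For every group and every $P$, we have $E(X,T,Y)\le|T|(|X||Y|)^{1/2}$. Lemma 4.1 with $\kappa=|S|^{1/2}$ therefore shows that the last term of (6) is always a lower bound. We now determine when it is attained.

**Theorem 4.** *For an infinite, finitely generated, residually finite group $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is amenable.*
2. *There is a constant $A$ with the following property. For every finite nonempty $S\subset\Gamma$, all sufficiently large $M$, and all $B,C,K,\ell$ sufficiently large in terms of $S$ and $M$, every $\ell$-free $P$ satisfies $W_{CNN}\le AF/(|S|M)^{1/2}$.*

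*Proof.* Suppose $\Gamma$ is amenable. By Følner's criterion, there is a finite nonempty $\Phi\subset\Gamma$ with $\sum_{s\in S}|\Phi\triangle s\Phi|\le|\Phi|$. Put $n_0=|\Phi||S|$. Take $\ell$ large enough that $N\ge n_0$ and $|x\Phi|=|\Phi|$ for all $x\in P$.

We partition $P$ using random priorities, as in [CKR04]. Order $P$ uniformly at random, and let $z(x)$ be the first element of $x\Phi$. The probability that $z(xs)\ne z(x)$ is at most $|\Phi\triangle s\Phi|/|\Phi|$. So for some order, at most $N$ pairs $(x,s)$ have $z(xs)\ne z(x)$. The cells $X_z=\{x:z(x)=z\}$ then satisfy

$$
\sum_z|X_zS|\le2N,\qquad |X_z|\le|X_zS|\le n_0.
$$

Merge the cells greedily into at most $3N/n_0$ blocks, each with $\sum|X_zS|\le2n_0$.

A tile consists of one block, all the taps, $b_c$ input channels, $b_c$ output channels and $b_b$ images, where

$$
b_c=\big\lfloor(M/(3|S|))^{1/2}\big\rfloor,\qquad b_b=\big\lfloor M/(6n_0b_c)\big\rfloor.
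$$

Both numbers are positive for large $M$, and a tile uses at most $M/3$ entries of each array. If $B\ge b_b$ and $C,K\ge b_c$, the total cost is

$$
O\left(M\cdot\frac N{n_0}\cdot\frac B{b_b}\cdot\frac{CK}{b_c^2}\right)=O(BCKN/b_c)=O\big(F/(|S|M)^{1/2}\big),
$$

with an absolute constant.

Now suppose $\Gamma$ is not amenable. Thom [Tho15] proved that, for every $\varepsilon>0$, there is a finite symmetric $S\subset\Gamma$ for which convolution by the indicator of $S$ has norm at most $\varepsilon|S|$ on $\ell^2(\Gamma)$. For $T\subseteq S$ and finite $X,Y\subset\Gamma$, it follows that

$$
E(X,T,Y)\le\min(|T|,\varepsilon|S|)\,(|X||Y|)^{1/2}\le(\varepsilon|S|)^{1/2}(|X||T||Y|)^{1/2}.
$$

Lemmas 4.2 and 4.1 give $W_{CNN}=\Omega(F/(\varepsilon|S|M)^{1/2})$, with an absolute constant, whenever $P$ is sufficiently free. Such $P$ exist by residual finiteness. Since $\varepsilon$ is arbitrary, no constant $A$ works. $\square$

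### 5.3 Observations

Demmel and Dinh observe that, on the grid, the cost is of the order of the largest array whenever one of the three arrays fits in cache. This fails in the setting of Theorem 1. Even if $Filter$ fits in cache, a layer with $C=K$ must move the equivalent of $\Omega(|S|^{1/2})$ copies of $Image$.

Theorem 2 also applies to filters of any shape. Splitting $T\subseteq\mathrm{Ball}(r)$ into spheres and applying Cauchy–Schwarz gives

$$
E(X,T,Y)\le\kappa_\Gamma(r+1)^{1/2}(|X||T||Y|)^{1/2}.
$$

So on a domain as in Theorem 1, every filter of radius $r$ costs $\Omega(F/(rM)^{1/2})$. The factor $(r+1)^{1/2}$ in the inequality is of the right order, as one sees by taking $X,T,Y$ to be progressions in an infinite cyclic subgroup. This is why the proof of Theorem 1 counts only the outermost sphere.

Some freeness hypothesis is necessary. If $P$ is fixed and $M$ is large, then all of $P$ can serve as a single block in Section 5.2, and the grid's cost is attained for large $B,C,K$.

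## 6 Application to Pooling

The pooling loop of [DD18] is (1) with the update replaced by

$$
Out(k,x,b)\mathrel{\oplus}=Image(xs,c,b).
$$

As in that paper, we require every update to be performed separately. Let $W_{pool}$ be the least cost over all orders.

**Theorem 5.** *Let $\Gamma$ be a non-elementary hyperbolic group, let $S=\mathrm{Ball}(r)$ with $r\ge1$, and let $P$ be $5r\log_2(2M)$-free. Then*

$$
W_{pool}=\Theta\Big(\max\big(BKN,\ BCN,\ BN(CK|S|)^{1/2},\ BCKN|S|/M\big)\Big).
$$

*Proof.* The first two terms are array sizes. For the third, repeat the proof of Theorem 1, bounding the middle sum in (7) only by $CK|S_0|$.

For the fourth term, freeness implies that an entry of $Out$ and an entry of $Image$ occur together in at most one iteration. So a round contains at most $4M^2$ iterations, and an execution moving $W<M$ words contains at most $W^2$.

For the upper bound, use the substitution and the choice of $p$ from Theorem 3. For each of the $n_1$ pairs $(b,z)$, we must combine $n_2$ outputs with $n_3$ inputs. Tiling with sides at most $\lfloor M/2\rfloor$ does this at cost $O(n_2+n_3+n_2n_3/M)$. $\square$

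## 7 Conclusions and Future Work

Weight sharing alone does not explain why convolution can reuse data better than matrix multiplication. With sufficiently free domains and large parameters, amenable groups keep the full factor $|S|^{1/2}$. Ball filters on non-elementary hyperbolic groups keep only a constant factor, and their cost is given by (2). Three questions remain.

**Smaller domains:** The hypothesis for the tight bound forces $N\ge M^{\Omega(r)}$. Theorem 1 loses only $(2M)^{2/j}$ on $(2j+1)r$-free domains. We do not know whether freeness up to length $O(r+\log M)$ suffices for (2), or whether a good spectral gap could replace it.

**Intermediate geometries:** Theorem 4 does not give the exact cost for an individual non-amenable group. Products of trees and lattices in higher-rank Lie groups contain both flat and negatively curved directions. They are natural candidates for costs strictly between (2) and (6).

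**Constants:** The constant $\kappa_\Gamma$ from our proof is large. Its best value, even for free groups, would indicate how large a filter must be before the difference from the grid becomes visible in practice.
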